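# The Number Of Subsonic Rayleigh Waves In A Rotating Elastic Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsonic surface waves of a given frequency are counted on a homogeneous, traction-free elastic half-space in uniform rotation. The model is the linear one with Coriolis and centrifugal terms and no prestress. There are at most two waves in any direction, and at most three in two opposite directions together. Every pair of numbers allowed by these bounds occurs, in a suitable material, at arbitrarily slow rotation. Uniqueness fails even in every isotropic solid. Let ν be Poisson's ratio and let the axis make an angle 0 < θ < π/2 with the surface. Under sufficiently slow rotation there is a second, one-way wave if tan²θ > (5 − 8ν)/4, and there is none if tan²θ < (5 − 8ν)/4.

**AMS (MOS) Subject Classification Codes:** 74J15, 74E10, 15A24.

**Key Words:** Rayleigh wave, rotation, orthotropic medium, surface impedance, non-uniqueness.

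## 1. Introduction

The study of waves guided by the free surface of a solid goes back to Rayleigh's paper [12] of 1885. For a half-space at rest, Barnett and Lothe [1] proved that each direction carries at most one subsonic surface wave, whatever the anisotropy; see also [8, 11]. Schoenberg and Censor [14] formulated the equations for a rotating medium, and the effect on Rayleigh waves was examined in [3, 10]. Destrade [5, 6] found secular equations for crystals rotating about a symmetry axis, and Ting [15] extended the Stroh formalism to rotating media.

Rehman, Khan and Ali [13] considered an orthotropic half-space rotating about its normal. They list one speed for each of two rotating crystals and three for each crystal at rest, which suggests that rotation changes the *number* of waves. Their calculation does not establish this. The three speeds are roots of a squared secular equation, and by [1] at most one belongs to a subsonic surface wave. Also, their plane-strain treatment omits the transverse equation of motion, which would read $2\rho\Omega\dot u_1=0$.

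Here we keep all three displacement components and determine how far rotation can change the number of subsonic waves. Theorem 3 gives the complete list of possibilities. Corollary 4 shows that the geometry of [13] has at most one wave at every rotation rate. Theorem 7 shows that this conclusion does not extend to oblique axes. For a class of orthotropic materials that includes all isotropic ones, it gives the exact inclination beyond which slow rotation creates a second wave. To our knowledge the list, the second wave and the critical inclination are new.

We use the impedance method of [1] in the Riccati form of [7, 11], and our upper bounds adapt the uniqueness arguments of those papers. An analogous total of three waves was found by Darinskii and Shuvalov [4] for two mutually reversed layered media. Our constructions bind a shear bulk wave to the surface by a small perturbation, a mechanism familiar from piezoelectricity [2]. Supersonic waves are not counted.

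## 2. Boundary Value Problem & Impedance Matrix

The material occupies $x_3\ge0$ in right-handed axes. It has density $\rho$ and constant stiffnesses $c_{ijkl}$ with positive definite strain energy. As in [13, 14], the equations of motion and the boundary conditions are

$$\operatorname{div}\sigma=\rho\{\ddot u+2\Omega\times\dot u+\Omega\times(\Omega\times u)\},\qquad \sigma_{i3}=0\ \text{ on } x_3=0. \tag{2.1}$$

Fix $\omega>0$ and consider $u=U(y)e^{i(kx_1-\omega t)}$, where $k>0$ and $y=kx_3$. Put

$$\varepsilon=\Omega/\omega,\qquad X=\rho\omega^2/k^2,\qquad Sv=i\,\varepsilon\times v,\qquad M=(I+S)^2,$$

$$Q_{ij}=c_{i1j1},\qquad R_{ij}=c_{i1j3},\qquad T_{ij}=c_{i3j3},\qquad H=Q-XM.$$

The matrix $M=I+2S+|\varepsilon|^2I-\varepsilon\varepsilon^T$ is Hermitian, nonzero and nonnegative, and $M(-\varepsilon)=\overline{M(\varepsilon)}$. Problem (2.1) becomes

$$TU''+i(R+R^T)U'-HU=0, \tag{2.2}$$

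with $TU'(0)+iR^TU(0)=0$.

We call $X\ge0$ *subsonic* if

$$L(p)=Tp^2+(R+R^T)p+H$$

is positive definite for all real $p$. Let $L_0$ denote $L$ at $X=0$, and set

$$1/\hat X=\max_{p\in\mathbb R,\ |v|=1}\frac{v^*Mv}{v^*L_0(p)v}.$$

Then $X$ is subsonic exactly when $X<\hat X$, and $L(p)\ge0$ for all real $p$ exactly when $X\le\hat X$. The number $\hat X$ is even in $\varepsilon$, and continuous in $\varepsilon$ and the stiffnesses.

Let $N_+(\varepsilon)$ be the dimension of the space of decaying traction-free solutions, summed over $0<X<\hat X$. Reversing the sign of $\omega$ shows that the corresponding number for waves travelling towards $-x_1$ is $N_-(\varepsilon)=N_+(-\varepsilon)$.

For a Hermitian matrix $Z$ write $G=Z+iR^T$ and $E=T^{-1}G$. We call $Z$ *admissible* if

$$G^*T^{-1}G=H \tag{2.3}$$

and all eigenvalues of $E$ have nonnegative real part. Equation (2.3) gives

$$L(p)=(p-iE)^*T(p-iE)\qquad(p\in\mathbb R). \tag{2.4}$$

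The next two lemmas are standard in substance [7, 9]. We prove them because $M$ is complex and may be singular.

**Lemma 1.** *For $X\ge0$, an admissible $Z$ exists exactly when $X\le\hat X$. It is unique and depends continuously on $X$, $\varepsilon$ and the stiffnesses. We have $X<\hat X$ exactly when $E$ has no eigenvalue on the imaginary axis. In that case the decaying traction-free solutions are $U=e^{-yE}v$ with $Zv=0$.*

*Proof.* Necessity of $X\le\hat X$ and the assertion about imaginary eigenvalues follow from (2.4).

Let $X<\hat X$. The real sextic $\det L(p)$ has no real root, so the decaying solutions of (2.2) form a space of dimension three. Define the real quadratic form

$$\mathcal E(U)=\int_0^\infty\big(U'^*TU'+iU'^*R^TU-iU^*RU'+U^*HU\big)\,dy .$$

For a decaying solution, integration by parts gives $\mathcal E(U)=-U^*(TU'+iR^TU)|_{y=0}$. For nonzero $U\in H^1(\mathbb R)$, the same integral over the whole line is

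$$\frac1{2\pi}\int_{\mathbb R}\hat U(p)^*L(p)\hat U(p)\,dp>0. \tag{2.5}$$

Extending by zero, we see that a decaying solution with $U(0)=0$ vanishes. Hence the decaying solutions have the form $e^{-yE}v$, $v\in\mathbb C^3$. Put $Z=TE-iR^T$. Then $v^*Zv=\mathcal E(e^{-yE}v)$, so $Z$ is Hermitian. Equation (2.2) gives (2.3), and the boundary condition is $Zv=0$.

For uniqueness, let $Z_1,Z_2$ be admissible and put $\Delta=Z_1-Z_2$. Then

$$E_1^*\Delta+\Delta E_1=\Delta T^{-1}\Delta ,$$

so $\ker\Delta$ is invariant under $E_1$. Let $E'$ and $\Delta'$ be the compressions to its orthogonal complement. Then $C=E'^*\Delta'+\Delta'E'$ is positive definite. Testing on eigenvectors shows that $E'$ has no imaginary eigenvalue, so its eigenvalues have positive real part. Thus $\Delta'=\int_0^\infty e^{-yE'^*}Ce^{-yE'}dy>0$. Hence $\Delta\ge0$, and by symmetry $\Delta=0$.

Finally, (2.3) bounds $G$, and limits of admissible matrices are admissible. This gives existence at $\hat X$ and, by uniqueness, continuity. □

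Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $Z(X,\varepsilon)$, and write $\hat Z(\varepsilon)=Z(\hat X,\varepsilon)$.

**Lemma 2.** *Each $\lambda_j$ is positive at $X=0$, and $\lambda_j/X$ is strictly decreasing on $(0,\hat X]$. Consequently $N_+$ is the number of negative eigenvalues of $\hat Z$.*

*Proof.* By (2.5), for subsonic $X$ the number $v^*Zv$ is the minimum of $\mathcal E$ over $U\in H^1(0,\infty)$ with $U(0)=v$. It is therefore concave in $X$. At $X=0$ the form $\mathcal E$ is a positive multiple of the strain energy, so $Z(0)>0$. Thus for $0<X_1<X_2\le\hat X$,

$$Z(X_1)\ge\frac{X_1}{X_2}Z(X_2)+\Big(1-\frac{X_1}{X_2}\Big)Z(0)>\frac{X_1}{X_2}Z(X_2).$$

So $\lambda_j$ has exactly one zero in $(0,\hat X)$ if $\lambda_j(\hat X)<0$, and none otherwise. □

## 3. Number Of Waves In Rotating Anisotropic Materials

**Theorem 3.** *For every material, axis and rotation rate,*

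$$N_+\le2,\qquad N_-\le2,\qquad N_++N_-\le3. \tag{3.1}$$

*Conversely, for each pair of nonnegative integers satisfying (3.1) there is a material in which that pair occurs for arbitrarily small $\varepsilon\neq0$.*

*Proof.* Since $\operatorname{tr}(T^{-1}R^T)$ is real,

$$\operatorname{tr}(T^{-1}Z)=\operatorname{Re}\operatorname{tr}E\ge0. \tag{3.2}$$

So $\hat Z$ is not negative definite, and $N_\pm\le2$.

For subsonic $X$, take the decaying solution $U$ for $\varepsilon$ with $U(0)=v$, and the decaying solution $V$ for $-\varepsilon$ with $V(0)=\bar v$. Extend $U$ to $y<0$ by $\overline{V(-y)}$. Then (2.5) gives $Z(X,\varepsilon)+\overline{Z(X,-\varepsilon)}>0$. Hence $\hat Z(\varepsilon)+\overline{\hat Z(-\varepsilon)}\ge0$. The negative spectral subspaces of these two matrices therefore meet only in zero, which proves (3.1).

For the converse take

$$c_{11}=3,\quad c_{22}=c_{33}=c_{44}=c_{55}=c_{14}=1,\quad c_{13}=-1,\quad c_{66}=\xi\in(0,1),$$

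with the other Voigt constants zero. The strain energy is positive definite, and

$$T=I,\qquad Q=\operatorname{diag}(3,\xi,1),\qquad iR^T=ie_2e_1^T+J,\qquad J=i(e_1e_3^T-e_3e_1^T).$$

*Rotation about $x_2$.* Let $\varepsilon=(0,a,0)$ with $a\ne0$ small, so that $S=aJ$. On the plane $\Pi$ spanned by $e_1,e_3$, define the positive definite matrix

$$A=\big(\operatorname{diag}(2,1)-\xi(I+aJ)^2\big)^{1/2},$$

and put $Ae_2=0$. At $X=\xi$ the matrix $G=A+ie_2e_1^T$ solves (2.3). Its eigenvalues are zero and the two positive eigenvalues of $A$. By Lemma 1, $\hat X=\xi$ and $\hat Z=A-J$.

On $\Pi$ we have $\operatorname{tr}(A-J)>0$ and $A_{13}=-2i\xi a/\operatorname{tr}A$. Hence

$$\det\nolimits_\Pi(A-J)=\sqrt{(2-\xi)(1-\xi)}-1-\frac{4\xi a}{\operatorname{tr}A}+O(a^2).$$

Applying this to $\pm a$ gives the middle column of Table 1. In all three cases $A-J$ is invertible on $\Pi$.

**Table 1.** $(N_+,N_-)$ for $\varepsilon=(0,a,b)$ and small $a>0$.

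| $\xi$ | $b=0$ | $b>0$ sufficiently small |
|---|---|---|
| $1/4$ | $(0,0)$ | $(1,0)$ |
| $(3-\sqrt5)/2$ | $(1,0)$ | $(2,0)$ |
| $1/2$ | $(1,1)$ | $(2,1)$ |

*Tilting the axis.* Fix $a$ and let $\varepsilon=(0,a,b)$. At $b=0$ we have $\det H=(\xi-X)\det H_\Pi$, and the block $H_\Pi$ is positive definite at $X=\xi$. So $\det H$ has a root $X(b)=\xi+O(b)$.

We claim that $X(b)=\hat X$. Conjugation by $\operatorname{diag}(-1,1,1)$ takes $L(p)$ to $\overline{L(-p)}$, so $\det L(p)$ is even. At $X(b)$ it is therefore $p^2$ times a monic quartic. This quartic is close to $|\det_\Pi(p-iA)|^2$ and so has no real zero. Since $L(p)>0$ for large $|p|$, we get $L(p)>0$ for all $p\neq0$, while $L(0)$ is singular. This proves the claim.

Let $v=e_2+v_\Pi$ be the null vector of $H$. Then $H_\Pi v_\Pi=-Xb\,(2i,a)^T$, which gives

$$v_\Pi=O(b),\qquad v_1=-iC_0b+O(b^2),\qquad C_0=\frac{2\xi(1-\xi)}{\det H_\Pi|_{b=0}}>0.$$

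By (2.3), $Gv=0$. Since $R^Te_2=0$,

$$\hat Zv=-iR^Tv=O(b),\qquad v^*\hat Zv=-C_0b+O(b^2).$$

In the basis $e_1,e_3,v$, the leading block of $\hat Z$ tends to $A-J$ as $b\to0$, and its Schur complement is $-C_0b+O(b^2)$. So the tilt adds one negative eigenvalue if $b>0$ and none if $b<0$. Applied to $\pm\varepsilon$, this gives the last column of Table 1. Reversing $\Omega$ gives the remaining pairs. □

**Corollary 4.** *Suppose that $x_2=0$ is a plane of material symmetry, and that $\Omega$ lies in this plane or is normal to it. Then $N_\pm\le1$ at every rotation rate.*

*Proof.* Conjugation by $\operatorname{diag}(1,-1,1)$ fixes $Q,R,T$. If $\varepsilon_2=0$, it takes $M(\varepsilon)$ to $M(-\varepsilon)$. Then $N_+=N_-$, and (3.1) applies. If $\varepsilon_1=\varepsilon_3=0$, it fixes $M$ and hence, by uniqueness, $Z$. Then $Z$ splits into blocks of sizes one and two, each satisfying (3.2). □

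## 4. A Second Wave In Slowly Rotating Orthotropic Materials

Let the material be orthotropic with respect to the coordinate axes. Assume that

$$c_{55}=c_{66},\qquad \delta:=c_{13}+c_{55}>0,\qquad c_{33}(c_{11}-c_{55})>\delta^2. \tag{4.1}$$

Every isotropic solid satisfies (4.1). Choose units in which $c_{55}=1$, and define the positive constants

$$\ell=c_{11}-1,\quad g_0=\sqrt{\ell-\delta^2/c_{33}},\quad \tau=c_{33}-\delta^2/\ell,\quad \eta=2\delta/\ell,\quad \beta=1+4/\ell .$$

We split off the first coordinate and index the other two by $2,3$. For $s>0$ write

$$\varepsilon=(s^2\gamma,\,sa,\,sb),\qquad X=1-s^2\kappa, \tag{4.2}$$

$$f=\begin{pmatrix}0\\1\end{pmatrix},\quad w=\begin{pmatrix}-b\\a\end{pmatrix},\quad \Sigma=\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\quad D=\operatorname{diag}\Big(\frac1{c_{44}},\frac1{c_{33}}\Big),\quad K=\operatorname{diag}\Big(\frac1{c_{44}},\frac1\tau\Big).$$

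Every Hermitian $Z$, and its associated $G$, can be written as

$$Z=\begin{pmatrix}g&sq^*-if^T\\ if+sq&sW\end{pmatrix},\qquad G=\begin{pmatrix}g&sq^*\\ i\delta f+sq&sW\end{pmatrix},$$

with $g$ real, $q\in\mathbb C^2$ and $W$ Hermitian. After division by powers of $s$, equation (2.3) and the secular equation $\det Z=0$ become

$$\begin{aligned}
g^2+(i\delta f+sq)^*D(i\delta f+sq)&=\ell+O(s^2),\\
gq+WD(i\delta f+sq)&=2iw+O(s^2),\\
qq^*+WDW&=\kappa I-2\gamma\Sigma-ww^T+O(s^2),\\
W_{22}&=O(s).
\end{aligned} \tag{4.3}$$

These are ten real polynomial equations in the ten real unknowns $(g,q,W,\kappa)$. The first three remainders depend only on $s,\kappa,\gamma,a,b$.

At $s=0$, with $g>0$, the first two equations give $g=g_0$ and $q=i(2w-\delta Wf/c_{33})/g_0$. By the last equation we may write

$$F:=W-\eta fw^T=\begin{pmatrix}0&\chi\\ \bar\chi+\eta b&z\end{pmatrix},\qquad \chi\in\mathbb C,\ z\in\mathbb R .$$

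The constants satisfy

$$\frac1{c_{33}}+\frac{\delta^2}{c_{33}^2g_0^2}=\frac1\tau,\qquad \frac{2\delta}{c_{33}g_0^2}=\frac\eta\tau,\qquad 1+\frac4{g_0^2}-\frac{\eta^2}\tau=\beta .$$

The third equation therefore becomes $F^*KF=\kappa I-2\gamma\Sigma-\beta ww^T$, that is,

$$\frac{|\chi+\eta b|^2}\tau=\kappa-\beta b^2,\qquad \frac{(\chi+\eta b)z}\tau=\beta ab+2i\gamma,\qquad \frac{|\chi|^2}{c_{44}}+\frac{z^2}\tau=\kappa-\beta a^2. \tag{4.4}$$

Suppose that $s\to0$ and the unknowns converge to such a solution. Taking the Schur complement of the first entry of $E-s\zeta I$ gives

$$s^{-2}\det(E-s\zeta I)\ \longrightarrow\ g_0\det\big(DW-i\delta Dfq^*/g_0-\zeta I\big)=g_0\det(KF-\zeta I).$$

Hence, if $\zeta_1,\zeta_2$ are the eigenvalues of $KF$, those of $E$ are

$$g_0+o(1),\qquad s(\zeta_1+o(1)),\qquad s(\zeta_2+o(1)). \tag{4.5}$$

We call a solution of (4.4) *stable* if both $\operatorname{Re}\zeta_j>0$, and *weakly stable* if both $\operatorname{Re}\zeta_j\ge0$.

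When $ab\ne0$, put $m=2\gamma/(\beta ab)$. Let $r_*\in(0,1]$ be the positive root of

$$(1+m^2)r+\frac{\eta^4b^2m^2}{c_{44}\tau\beta^2a^2}\,r^3=1, \tag{4.6}$$

and define

$$\Phi(r)=\eta^2b^2\left[\frac{(1-r)^2+m^2r^2}{c_{44}}-\frac{(1+m^2)r^2}{\tau}\right]+\frac{\tau\beta^2a^2}{\eta^2r^2}+\beta(a^2-b^2).$$

On $(0,r_*]$ we have $m^2r\le1-r$, so $\Phi'<0$ there. Also $\Phi(0+)=+\infty$.

**Lemma 5.** *(i) If $b=0$ and (4.4) has a weakly stable solution, then $\kappa=\gamma=a=0$.*

*(ii) Let $ab\ne0$. If $a<0$ or $\Phi(r_*)>0$, there is no weakly stable solution.*

*(iii) Let $a>0$, $b\neq0$ and $\Phi(r_*)<0$, and let $r_0$ be the zero of $\Phi$ in $(0,r_*)$. Then there is a stable solution with nonsingular Jacobian in $(\chi,z,\kappa)$, and*

$$\kappa=b^2\big(\beta+\eta^2(1+m^2)r_0^2/\tau\big). \tag{4.7}$$

*Proof.* If $b=0$, then $F$ is Hermitian and $KF$ is similar to $K^{1/2}FK^{1/2}$. Weak stability gives $F\ge0$, so $\chi=0$. The equations (4.4) then give in turn $\kappa=0$, $\gamma=0$ and $a=0$.

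Let $ab\ne0$. The middle equation forces $z\ne0$. With $r=\tau\beta a/(\eta z)$, it reads $\chi+\eta b=\eta br(1+im)$. The first equation then determines $\kappa$, and the third becomes $\Phi(r)=0$. Moreover,

$$\operatorname{tr}KF=\frac{\beta a}{\eta r},\qquad \det KF=\frac{\eta^2b^2r}{c_{44}\tau}\,(1-r-m^2r-im).$$

For real $P\ne0$, the roots of $\zeta^2-P\zeta+B$ lie in the closed right half-plane exactly when $P>0$ and $P^2\operatorname{Re}B\ge(\operatorname{Im}B)^2$. Strict inequality corresponds to the open half-plane. So weak stability means $a>0$ and $0<r\le r_*$, while stability means $a>0$ and $0<r<r_*$. This proves (ii) and the existence in (iii). The Jacobian is nonsingular because the eliminations of $\chi$ and $\kappa$ are nonsingular and $\Phi'(r_0)\ne0$. □

**Lemma 6.** *(i) There is a constant $C$ such that, for all small $\varepsilon$, we have $N_+\ge1$, and $N_+=2$ implies $|\varepsilon_1|\le C\varepsilon_3^2$.*

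*(ii) Let $\varepsilon^{(j)}=(s_j^2\gamma_j,s_ja_j,s_jb_j)$, where $s_j\to0+$ and $(\gamma_j,a_j,b_j)\to(\gamma,a,b)$ with $ab\ne0$. If $a<0$ or $\Phi(r_*)>0$, then $N_+=1$ for large $j$. If $a>0$ and $\Phi(r_*)<0$, then $N_+=2$ for large $j$. In that case the faster wave has $X=1-s_j^2(\kappa+o(1))$, with $\kappa$ given by (4.7), and its surface polarization tends to $e_2$.*

*Proof.* At $\varepsilon=0$ and $X=1$, the matrix

$$Z_0=\begin{pmatrix}g_0&-if^T\\ if&0\end{pmatrix}$$

is admissible, and $E$ has eigenvalues $g_0,0,0$. Thus $\hat X(0)=1$ and $\hat Z(0)=Z_0$. This matrix has one negative eigenvalue, one positive eigenvalue, and the null vector $e_2$. By continuity, $N_+\ge1$ for small $\varepsilon$.

Take any sequence $\varepsilon\to0$ with $N_+=2$, and let $X$ be the zero of $\lambda_2$. By Lemma 2, $\lambda_2(X,0)>0$ for $X<1$. Hence $X\to1$ along the sequence. Use (4.2) with

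$$s^2=|1-X|+|\varepsilon_1|+\varepsilon_2^2+\varepsilon_3^2,$$

so that $|\kappa|+|\gamma|+a^2+b^2=1$. The third equation of (4.3) bounds $q$ and $W$. The first, together with (3.2), gives $g\to g_0$. By (4.5), every limit point is a weakly stable solution of (4.4). By Lemma 5(i) and the normalization, no limit point has $b=0$. It follows that

$$|1-X|+|\varepsilon_1|\le C\varepsilon_3^2 \tag{4.8}$$

whenever $\varepsilon$ is small and $N_+=2$. This proves (i).

In (ii), suppose that $N_+=2$ for infinitely many $j$. By (4.8), $(1-X)/s_j^2$ is bounded. The same compactness argument, now with the scale $s_j$, gives a weakly stable solution of (4.4). Lemma 5(ii) then forces $a>0$ and $\Phi(r_*)\le0$.

Conversely, let $a>0$ and $\Phi(r_*)<0$. At $s=0$, the first, second and fourth equations of (4.3) determine $g$, $q$ and $W_{22}$ nonsingularly. So Lemma 5(iii) and the implicit function theorem give a solution of (4.3) for large $j$. By (4.5), all eigenvalues of its $E$ have positive real part. By Lemma 1 it represents a subsonic surface wave. Since $Z\to Z_0$, the vanishing eigenvalue is $\lambda_2$, and its eigenspace tends to the span of $e_2$. Lemma 2 and Theorem 3 give $N_+=2$. □

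**Theorem 7.** *Let an orthotropic material satisfy (4.1), and put*

$$\Lambda=\frac{(c_{11}+3c_{55})\,\{c_{33}(c_{11}-c_{55})-(c_{13}+c_{55})^2\}}{4c_{55}\,(c_{13}+c_{55})^2}.$$

*Fix a unit vector $n$ and let $\Omega=s\omega n$. For all sufficiently small $s>0$:*

*(a) if $n_1=0$, $n_2>0$ and $n_3^2>\Lambda n_2^2$, then $(N_+,N_-)=(2,1)$;*

*(b) if $n_1\ne0$, or $n_2\le0$, or $n_3^2<\Lambda n_2^2$, then $N_+=1$.*

*Proof.* If $n_1\ne0$, use Lemma 6(i). If $n_1=0$ and $n_2n_3=0$, use that lemma and Corollary 4. Otherwise apply Lemma 6(ii) with $(\gamma,a,b)=(0,n_2,n_3)$. Here $m=0$ and $r_*=1$. Since $\Lambda=\beta\tau/\eta^2$,

$$\Phi(1)=(\beta+\eta^2/\tau)(\Lambda n_2^2-n_3^2).$$

This determines $N_+$. The value of $N_-$ in (a) follows from (b) applied to $-n$. □

The axis of [13] is $n=\pm e_3$, which lies on the boundary of region (a). For these materials, therefore, uniqueness can be destroyed by an arbitrarily small tilt of that axis. The equality case $n_1=0$, $n_2>0$, $n_3^2=\Lambda n_2^2$ is not decided here.

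## 5. Rayleigh Waves In Some Rotating Materials

For an isotropic solid we can treat all headings at once. Let $\theta\in(0,\pi/2)$ be the angle between $\Omega$ and the surface. Call the direction of the tangential part of $\Omega$ *north*, and name the other headings as on a map, with the solid underfoot.

**Corollary 8.** *Fix an isotropic solid with Poisson's ratio $\nu\in(-1,\tfrac12)$ and an angle $\theta\in(0,\pi/2)$. Put $\beta=5-8\nu$ and $s=|\Omega|/\omega$.*

*(a) If $\tan^2\theta<\beta/4$, then for small $s$ every heading carries exactly one subsonic surface wave.*

*(b) If $\tan^2\theta>\beta/4$, let $r_0\in(0,1)$ solve*

$$4(1-2r)\tan^2\theta+\frac{\beta^2}{4r^2}=\beta(\tan^2\theta-1),$$

*and put*

$$\psi=\frac{\beta^2\sin\theta\cos\theta}{2}\sqrt{\frac{1-r_0}{r_0(\beta^2\cos^2\theta+16r_0^2\sin^2\theta)}} .$$

*Fix $0<h<\psi$. For small $s>0$, headings within the angle $(\psi-h)s$ of due west carry exactly two subsonic surface waves. Headings more than $(\psi+h)s$ from due west carry exactly one.*

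*Proof.* Here $c_{44}=\tau=1$, $\eta=2$ and $\ell=1/(1-2\nu)$. Thus $\beta$ has its earlier meaning and $\Lambda=\beta/4$. Take $x_1$ along a heading at angle $\varphi$ from due west. With a suitable sign convention for $\varphi$,

$$\varepsilon=s(\cos\theta\sin\varphi,\ \cos\theta\cos\varphi,\ \pm\sin\theta).$$

By Lemma 6(i), two waves require $\sin\varphi=O(s)$. It is therefore enough to consider sequences along which $(\sin\varphi)/s$ converges and $\varphi$ tends to $0$ or $\pi$. Lemma 6(ii) applies to these sequences.

The limit $\pi$ gives $a<0$, and hence one wave. For the limit $0$ we have $a=\cos\theta$ and $\gamma=a\lim\varphi/s$. The function

$$\Phi(r)=4b^2(1-2r)+\frac{\beta^2a^2}{4r^2}+\beta(a^2-b^2)$$

is independent of $\gamma$ and decreasing for $r>0$. In case (a), $\Phi(r_*)\ge\Phi(1)>0$. In case (b), $\Phi(r_*)$ has the sign of $r_0-r_*$. By (4.6), this is the sign of $|\gamma|-a\psi$. □

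**Table 2.** The critical angle $\theta_c=\arctan\big(\tfrac12\sqrt{5-8\nu}\big)$.

| $\nu$ | $0$ | $1/4$ | $1/3$ | $\to1/2$ |
|---|---|---|---|---|
| $\theta_c$ | $48.2^\circ$ | $40.9^\circ$ | $37.4^\circ$ | $26.6^\circ$ |

**Example 9.** Take $\nu=1/4$ and $\tan\theta=2$. Then $r_0=1/2$ and $\psi=9/(5\sqrt5)$. If $c_T$ is the shear speed at rest, the second wave travelling due west has speed $c$ given by

$$\frac{c^2}{c_T^2}=1-\Big(\frac{16}5+o(1)\Big)\frac{|\Omega|^2}{\omega^2}.$$

The eigenvalues of $KF$ are $(3\pm i\sqrt7)/(2\sqrt5)$, so the penetration depth is asymptotic to $2\sqrt5\,c_T/(3|\Omega|)$. At such depths the static prestress, which model (2.1) omits, would matter in a real body. The result concerns the model.

**Example 10.** Equality of $c_{55}$ and $c_{66}$ is not needed at a finite rotation rate, as the following exact solution shows. Take the orthotropic material

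$$c_{11}=\tfrac{97}5,\quad c_{13}=c_{44}=9,\quad c_{33}=6,\quad c_{55}=3,\quad c_{66}=\tfrac{113}{45},\quad c_{22}=1,\quad c_{12}=c_{23}=0,$$

with $\varepsilon=(0,\tfrac12,\tfrac9{10})$ and $X=\tfrac{10}9$. Direct multiplication verifies (2.3) with

$$Z=\begin{pmatrix}1&i&-i\\-i&0&-1\\ i&-1&1\end{pmatrix},\qquad H=\begin{pmatrix}154/9&2i&-10i/9\\-2i&1/2&1/2\\10i/9&1/2&29/18\end{pmatrix}.$$

The characteristic polynomial of $E$ is $\zeta^3-\tfrac12\zeta^2+\tfrac{10}9\zeta-\tfrac1{27}$. Its roots have positive real part by the Routh–Hurwitz test, so $X$ is subsonic. The matrix $Z$ annihilates $(i,0,1)^T$ and has a negative principal minor. Hence $\lambda_1<\lambda_2=0$, and $N_+=2$.

By Lemmas 1 and 2, the condition $N_+=2$ is open in the stiffnesses and in $\varepsilon$. Every instance of it found above therefore survives sufficiently small changes of the material, the axis and the frequency.

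## References

1. D. M. Barnett and J. Lothe, *Free surface (Rayleigh) waves in anisotropic elastic half-spaces: the surface impedance method*, Proc. R. Soc. Lond. A **402** (1985), 135–152.
2. J. L. Bleustein, *A new surface wave in piezoelectric materials*, Appl. Phys. Lett. **13** (1968), 412–413.
3. N. S. Clarke and J. S. Burdess, *Rayleigh waves on a rotating surface*, J. Appl. Mech. **61** (1994), 724–726.
4. A. N. Darinskii and A. L. Shuvalov, *Surface acoustic waves on one-dimensional phononic crystals of general anisotropy: existence considerations*, Phys. Rev. B **98** (2018), 024309.
5. M. Destrade, *Surface acoustic waves in rotating orthorhombic crystals*, Proc. R. Soc. Lond. A **460** (2004), 653–665.
6. M. Destrade, *Rayleigh waves in anisotropic crystals rotating about the normal to a symmetry plane*, J. Appl. Mech. **71** (2004), 516–520.
7. Y. B. Fu and A. Mielke, *A new identity for the surface-impedance matrix and its application to the determination of surface-wave speeds*, Proc. R. Soc. Lond. A **458** (2002), 2523–2543.
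8. S. Hansen, *Subsonic free surface waves in linear elasticity*, arXiv:1302.4860.
9. P. Lancaster and L. Rodman, *Algebraic Riccati equations*, Clarendon Press, Oxford, 1995.
10. B. Y. Lao, *Gyroscopic effect in surface acoustic waves*, Proc. IEEE Ultrasonics Symposium (1980), 687–691.
11. A. Mielke and Y. B. Fu, *Uniqueness of the surface-wave speed: a proof that is independent of the Stroh formalism*, Math. Mech. Solids **9** (2004), 5–15.
12. Lord Rayleigh, *On waves propagated along the plane surface of an elastic solid*, Proc. London Math. Soc. **17** (1885), 4–11.
13. A. Rehman, A. Khan and A. Ali, *Rotational effects on Rayleigh wave speed in orthotropic medium*, Punjab Univ. J. Math. **39** (2007), 29–33.
14. M. Schoenberg and D. Censor, *Elastic waves in rotating media*, Quart. Appl. Math. **31** (1973), 115–125.
15. T. C. T. Ting, *Surface waves in a rotating anisotropic elastic half-space*, Wave Motion **40** (2004), 329–346.
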